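\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ag}{\mathcal{A}}

\title{Approximate Multiplication from Addition\\ for Real-Valued Plausibility Measures with Small Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pacuit and Yang prove agreement theorems for additive conditional plausibility measures by assuming either a multiplication or two comparability axioms. We ask how much of these assumptions already follows from the additive axioms. We consider acceptable additive structures with values in $[0,1]$ and ordinary addition. If $Z$ splits into finitely many events of plausibility at most $\eps$ given $Z$, then the product rule holds for all $X\subseteq Y\subseteq Z$ on which it is defined, with error at most $\eps^{2-o(1)}$. The exponent $2$ is optimal. If such a structure is a common prior, and each agent has a finite partition into events of posterior at most $\eps$ at every state, then posteriors that are common $p$-belief differ by at most $1-p+O(\eps^2)$. The order $\eps^2$ is attained for every rational $p\in(0,1)$.
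\end{abstract}

\section{Introduction}

Aumann \cite{Aumann} showed that Bayesian agents with a common prior have equal posteriors for an event whenever those posteriors are common knowledge. Monderer and Samet \cite{MS} and Neeman \cite{Neeman} made the result quantitative: posteriors that are common $p$-belief differ by at most $1-p$. Their proofs rest on the \emph{product rule}
\begin{equation}\label{product}
Pl(X\mid Z)=Pl(X\mid Y)\cdot Pl(Y\mid Z)\qquad\text{for }X\subseteq Y\subseteq Z.
\end{equation}

Pacuit and Yang \cite{PY} extend this result, which they call the MSN-Theorem, to the conditional plausibility measures of Friedman and Halpern \cite{FH,Halpern01}. Their basic objects are \emph{additive} structures. In these, each conditional measure is finitely additive, and a sure-thing axiom \textbf{A4} holds: the plausibility of an event given a disjoint union lies between its plausibilities given the parts. They then assume either a multiplication satisfying \eqref{product} or two comparability axioms. They also give a real-valued additive structure on three states that has no multiplication at all.

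That example raises a question. Can an additive structure stay far from the product rule when no single state matters much? More precisely, how large can the error in \eqref{product} be when every state has plausibility at most $\eps$ given $Z$? Three lines of earlier work are relevant.

\begin{enumerate}
\item Averaging axioms are known to characterize Bayesian updating \cite{BGSS,HO}. They require the whole measure given a union to be a mixture of the measures given the parts, with one weight serving for all events. Axiom \textbf{A4} allows a different weight for each event. Nascimento \cite{Nascimento} characterizes approximate mixtures, using conditions on all continuous payoff functions.

\item For atomless probability measures, conditions on events do force mixtures, as Mongin \cite{Mongin} showed with Lyapunov's convexity theorem. This corresponds to the limit $\eps\to0$. The closest quantitative result that we know is due to Kurz \cite{Kurz}. For quotas bounded away from $0$ and $1$, two normalized weight vectors representing the same voting game are at $\ell^1$-distance at most a constant times the largest weight. A similar estimate gives an error of order $\eps$ in \eqref{product} (Lemma~\ref{linear}).

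\item Recent agreement theorems allow conditioning on null events \cite{YB} or use new approximations of common knowledge \cite{PST}. They keep the product rule as part of the model.
\end{enumerate}

We show that the worst error is nearly quadratic. Consider acceptable additive structures with values in $[0,1]$ and ordinary addition, where acceptability means that one may condition on events of positive plausibility. In these structures the error in \eqref{product} is at most
\[
\eps^2\exp\bigl(O(\sqrt{\log(1/\eps)})\bigr),
\]
uniformly in $X$, $Y$ and the number of states. It can be as large as $\eps^2/4$. For agreement we find the exact order. If the agents share such a prior and their posteriors are fine at scale $\eps$ (Definition~\ref{fine}), then the MSN bound holds up to an error $O(\eps^2)$, and this order cannot be improved.

A given instance of \textbf{A4} may permit an error of order $\eps$ (Remark~\ref{single}), so the proof has to choose its instances. We split an event into two parts whose sizes are slightly off a simple ratio. The two conditional measures then work like the two scales of a vernier: each moves in steps of order $\eps$, but their difference can be moved in steps of order $\eps^2$.

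Section~\ref{background} recalls the definitions and Section~\ref{results} states the results. Section~\ref{comparing} develops the vernier argument, and Section~\ref{proofs} uses it to prove the upper bounds. Section~\ref{conclusion} discusses applications and what remains open. The lower bounds are in Appendix~\ref{sharpness}.

\section{Background: Additive Plausibility Structures}\label{background}

We specialize the definitions of \cite{PY} to the value set $[0,1]$, with $a\oplus b=a+b$ whenever $a+b\le1$. Their axioms \textbf{A1} and \textbf{A2} then hold automatically. Their axioms \textbf{CP1}--\textbf{CP4} and \textbf{A3} amount to the first condition below.

\begin{definition}[Real Additive Structure]
Let $\F$ be a $\sigma$-algebra of \textbf{events} on $W$, and let $\F'\subseteq\F$ be closed under supersets in $\F$. Let $Pl:\F\times\F'\to[0,1]$, and write $P_U=Pl(\cdot\mid U)$. The tuple $\langle W,\F,\F',Pl\rangle$ is a \textbf{real additive structure} if:
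\begin{description}
\item[(Add)] Each $P_U$ is a finitely additive probability measure with $P_U(U)=1$.
\item[(A4)] If $U\in\F'$ is the union of a disjoint family $\mathcal S\subseteq\F'$, and $a\le P_S(G)\le b$ for all $S\in\mathcal S$, then $a\le P_U(G)\le b$.
\end{description}
It is \textbf{acceptable} if $X\cap U\in\F'$ whenever $P_U(X)>0$.
\end{definition}

We mostly use \textbf{A4} for two disjoint sets $S,T\in\F'$. It then says that $P_{S\cup T}(G)$ lies between $P_S(G)$ and $P_T(G)$. In particular,
\begin{equation}\label{regular}
P_{S\cup T}(X)\le P_S(X)\qquad\text{for all events }X\subseteq S.
\end{equation}

\begin{definition}[Model and Common $p$-Belief]
A \textbf{model} for a set $\Ag$ of agents consists of a real additive structure, called the common prior, and a partition $\Pi_i\subseteq\F'$ of $W$ for each $i\in\Ag$. The \textbf{posterior} of $i$ at $w$ is $Pl_{i,w}=P_{\Pi_i(w)}$, where $\Pi_i(w)$ is the cell containing $w$. For $p\in(0,1]$ and $X\in\F$, put
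\[
B_i^p(X)=\{w\mid Pl_{i,w}(X)\ge p\}.
\]
As in \cite{PY}, these sets are assumed to be events. The event $X$ is \textbf{common $p$-belief} at $w$, written $w\in CB^p(X)$, if some event $Z$ satisfies $w\in Z\subseteq B_i^p(Z)\cap B_i^p(X)$ for all $i\in\Ag$.
\end{definition}

\begin{definition}[Fineness]\label{fine}
The measure $P_U$ is \textbf{$\eps$-fine} if $U$ has a finite partition into events $H$ with $P_U(H)\le\eps$. A model is \textbf{$\eps$-fine} if, for each agent $i$, there is a finite partition of $W$ into events $H$ with $Pl_{i,w}(H)\le\eps$ for all $w\in W$.
\end{definition}

When $W$ is finite and all sets are events, a model is $\eps$-fine exactly when no posterior assigns more than $\eps$ to a single state.

\section{The Product Rule and Agreement without Multiplication}\label{results}

In the following statements, $K$ is an absolute constant. The main theorem is an approximate form of the multiplication axiom \textbf{M3} of \cite{PY}.

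\begin{theorem}[Approximate Product Rule]\label{thm-product}
Suppose that $\langle W,\F,\F',Pl\rangle$ is an acceptable real additive structure and $0<\eps\le1/2$. Let $X\subseteq Y\subseteq Z$, with $X\in\F$ and $Y,Z\in\F'$. If $P_Z$ is $\eps$-fine, then
\[
\bigl|Pl(X\mid Z)-Pl(X\mid Y)\cdot Pl(Y\mid Z)\bigr|\le\eps^2\exp\bigl(K\sqrt{\log(1/\eps)}\bigr).
\]
\end{theorem}

No fineness is assumed for $P_Y$ or for any other conditional measure.

The second route to the MSN-Theorem in \cite{PY} uses two axioms, \textbf{CP6} and \textbf{CP7}. The latter is automatic for real values. The former says that an inequality $0\ne P_A(E_1)\ge P_B(E_1)$ for one event $E_1\subseteq A\cap B$ implies $P_A(E_2)\ge P_B(E_2)$ for every event $E_2\subseteq A\cap B$. An approximate form of it holds with a purely quadratic error.

\begin{theorem}[Approximate Comparability]\label{thm-compare}
Suppose that $\langle W,\F,\F',Pl\rangle$ is an acceptable real additive structure, $A,B\in\F'$, and both $P_A$ and $P_B$ are $\eps$-fine. For all events $E_1,E_2\subseteq A\cap B$,
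\[
\text{if }\ P_A(E_1)>P_B(E_1)+K\eps^2,\quad\text{then }\ P_A(E_2)\ge P_B(E_2)-K\eps^2.
\]
\end{theorem}

\begin{theorem}[MSN-Theorem for Fine Models]\label{thm-agree}
Suppose that a model is $\eps$-fine and that its common prior is acceptable. Let $E\in\F$, $p\in(0,1]$, and $r_i\in[0,1]$ for each $i\in\Ag$. If $X=\{w\mid Pl_{i,w}(E)=r_i\text{ for all }i\in\Ag\}$ is an event and $CB^p(X)\ne\emptyset$, then for all $i,j\in\Ag$,
\[
|r_i-r_j|\le1-p+K\eps^2.
\]
\end{theorem}

\begin{proposition}[Sharpness]\label{prop-sharp}
Let $0<\eps\le1/3$.
\begin{enumerate}
\item There is a finite structure satisfying the hypotheses of Theorem~\ref{thm-product} in which the error is at least $\eps^2/4$.
\item For each rational $p\in(0,1)$, there is a finite two-agent model satisfying the hypotheses of Theorem~\ref{thm-agree} in which $r_1-r_2\ge1-p+c_p\eps^2$. Here $c_p>0$ depends only on $p$.
\end{enumerate}
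\end{proposition}

\section{Comparing Conditional Plausibilities}\label{comparing}

Given a finite partition of a set $Z\in\F'$ into events, we may treat its parts as the states of a new structure. This structure inherits \textbf{Add}, \textbf{A4} and acceptability. So it will be enough to work in the following setting.

\medskip
\noindent\textbf{Finite setting.} The structure is acceptable, $W$ is finite, all sets are events, and $\mu=P_W$ satisfies $\mu(x)\le\eps$ for every state $x$.
\medskip

The \textbf{size} of a set is its $\mu$-measure. Every set $U$ of positive size belongs to $\F'$. For such $U$, let $\mu_U=\mu(\cdot\cap U)/\mu(U)$ be the Bayesian conditional. For a signed measure $\sigma$, put
\[
\|\sigma\|_R=\max_{X\subseteq R}|\sigma(X)|,\qquad \|\sigma\|=\|\sigma\|_W,\qquad \sigma(f)=\sum_x f(x)\sigma(x).
\]
For disjoint sets $Q_j$ we have $\sum_j|\sigma(Q_j)|\le2\|\sigma\|$. The quantity to be bounded is
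\[
\delta(U)=\|P_U-\mu_U\|.
\]

We write $a\ll b$ for $a=O(b)$, and $a\asymp b$ when $a\ll b\ll a$. Implied constants are absolute unless a subscript indicates otherwise. We assume throughout that $\eps$ is sufficiently small. The remaining cases of the theorems follow by increasing $K$.

By adding states one at a time, we can find in any set $Y$ a subset with size in $[t,t+\eps]$, for any $t\in[0,\mu(Y)]$. In the same way, we can cut $Y$ into $n$ parts, possibly empty, whose sizes are within $\eps$ of $\mu(Y)/n$. We use these facts without comment.

\subsection{Three Elementary Lemmas}

The first lemma is the usual rounding of a fractional knapsack solution \cite{Dantzig}.

\begin{lemma}[Rounding]\label{round}
Let $v,e$ be signed measures on a finite set $U$, with $|v(x)|\le g$ for all $x$. For each $f:U\to[0,1]$ there is a set $G\subseteq U$ with $e(G)\ge e(f)$ and $|v(G)-v(f)|\le g$.
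\end{lemma}

\begin{proof}
Maximize $e$ over the polytope $\{f'\in[0,1]^U\mid v(f')=v(f)\}$. The maximum is attained at a vertex, which has at most one coordinate outside $\{0,1\}$. Round that coordinate in a direction that does not decrease $e$.
\end{proof}

\begin{lemma}[Patching]\label{patch}
Let $\sigma,\tau$ be nonnegative measures on $C$ with $\tau(C)>0$, and let $C$ be cut into $n\ge2$ parts. Suppose that for each union $R$ of two parts there is a number $\lambda_R$ with $\|\sigma-\lambda_R\tau\|_R\le\eta$. Then $\|\sigma-\lambda\tau\|_C\le2n\eta$ for $\lambda=\sigma(C)/\tau(C)$.
\end{lemma}

\begin{proof}
Call the parts $C_i$. For $X\subseteq C$, put $X_i=X\cap C_i$. The hypothesis, applied to an $R$ containing $C_i\cup C_j$, gives
\[
|\sigma(X_i)\tau(C_j)-\tau(X_i)\sigma(C_j)|\le\eta\,\bigl(\tau(C_j)+\tau(X_i)\bigr).
\]
Sum over $i$ and $j$, and divide by $\tau(C)$.
\end{proof}

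A \textbf{grain} is a set with size in $[\eps,2\eps]$. We sort grains to find groups of nearly equal size, as in the differencing method of Karmarkar and Karp \cite{KK}.

\begin{lemma}[Blocks]\label{blocks}
Let $\mu(Y)\ge1/50$, and let $q$ be an integer with $2\le q\le2\eps^{-1/3}$. Then $Y$ contains $n=\lfloor1/(100q\eps)\rfloor$ disjoint \textbf{blocks}, each made of $q$ disjoint grains, with total size at most $1/50$. If $d_j$ is the difference between the largest and smallest grain sizes in block $j$, then $\sum_jd_j\le\eps$.
\end{lemma}

\begin{proof}
Since $2\eps nq\le1/50$, we can remove $nq$ grains from $Y$ one after another. Sort them by size and cut the list into consecutive groups of $q$.
\end{proof}

\subsection{A Linear Bound}

The next estimate is an analogue of Kurz's bound for voting games \cite{Kurz}.

\begin{lemma}\label{linear}
If $0<\mu(U)\le3/4$, then $\delta(U)\le6\eps$. For every $U$ of positive size, $\delta(U)\le102\eps$.
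\end{lemma}

\begin{proof}
Write $g(T)=\max_xP_T(x)$. We first show that if $U$ is the disjoint union of $S,T\in\F'$, then
\begin{equation}\label{first}
\|P_U-P_U(S)P_S\|_S\le P_U(S)\,g(T).
\end{equation}
Let $X\subseteq S$ and $t=P_S(X)-g(T)$. It suffices to prove $P_U(X)\ge tP_U(S)$, since the same inequality for $S\setminus X$ gives the upper bound. We may assume $t>0$. Apply Lemma~\ref{round} on $T$, with $v=P_T$, $e=P_T-P_U$ and the constant function $t$. This gives $F\subseteq T$ with
\[
P_T(F)\le P_S(X)\qquad\text{and}\qquad P_T(F)-P_U(F)\ge tP_U(S).
\]
By the first inequality and \textbf{A4}, $P_U(X\cup F)\ge P_T(F)$. The second inequality now gives $P_U(X)\ge tP_U(S)$.

Next, let $0<\mu(S)\le3/4$ and $T=W\setminus S$. By \eqref{first}, $\delta(S)\le g(T)$ and $\delta(T)\le g(S)$. Hence $g(T)\le4\eps+\delta(T)\le4\eps+g(S)$. Apply \textbf{A4} to the event consisting of a heaviest state for $P_S$ and a heaviest state for $P_T$. This gives $\min\{g(S),g(T)\}\le2\eps$. It follows that $\delta(S)\le g(T)\le6\eps$.

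Finally, let $\mu(U)>3/4$. Cut $U$ into three parts with sizes in $[1/5,3/8]$. Let $T$ be one part and $S$ the union of the other two. We have $\delta(S)\le6\eps$ and $g(T)\le5\eps+\delta(T)\le11\eps$. So \eqref{first} gives $\|P_U-P_U(S)\mu_S\|_S\le17\eps$. Lemma~\ref{patch}, with $\sigma=P_U$ and $\tau=\mu_U$, gives $\delta(U)\le102\eps$.
\end{proof}

\subsection{The Vernier Argument}

If $P_S(G)$ and $P_T(G)$ are nearly equal, then \textbf{A4} nearly determines $P_{S\cup T}(G)$. The following lemma produces such an event $G$ that also detects a fixed fraction of the error in the product rule.

\begin{lemma}[Vernier]\label{vernier}
Let $U$ be the disjoint union of $S,T\in\F'$, and put $v=P_S-P_T$. Suppose that $0<\eta\le g\le1/8$ and that $|v(x)|\le g$ for all states $x$. Suppose also that there are disjoint sets $Q_j\subseteq U$ with
\[
0\le v(Q_j)\le\eta\qquad\text{and}\qquad\sum_jv(Q_j)\ge192g.
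\]
Then $\|P_U-P_U(S)P_S-P_U(T)P_T\|\le8\eta$.
\end{lemma}

\begin{proof}
Put $e=P_U-P_U(S)P_S-P_U(T)P_T$, so that $e(S)=e(T)=0$. For every $G$, both $P_U(G)$ and $P_U(S)P_S(G)+P_U(T)P_T(G)$ lie between $P_S(G)$ and $P_T(G)$. Hence
\begin{equation}\label{squeeze}
|e(G)|\le|v(G)|.
\end{equation}
Assume that $\Delta=\|e\|>0$, and let $H=\{x\mid e(x)>0\}$. Then $e(H)=\Delta$, and the measure $|e|$ with weights $|e(x)|$ has total mass $2\Delta$.

Group the $Q_j$ greedily into $64$ disjoint unions, each with $v$-value in $[2g,3g]$, and discard what is left. One of these unions, say $Q$, satisfies
\[
P_S(Q)+P_T(Q)+|e|(Q)/\Delta\le1/16.
\]
For $a,b\in[0,3/4]$, let $f_{a,b}$ be the restriction of $\frac14\mathbf 1_H+a\mathbf 1_S+b\mathbf 1_T$ to $U\setminus Q$. It takes values in $[0,1]$, and $e(f_{a,b})\ge\Delta/4-|e|(Q)$. Moreover,
\[
v(f_{3/4,0})\ge-\tfrac14+\tfrac34\cdot\tfrac{15}{16}>0,\qquad
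v(f_{0,3/4})\le\tfrac14-\tfrac34\cdot\tfrac{15}{16}<-\tfrac18.
\]
So $v(f_{a,b})=-g$ for some $a,b$. Lemma~\ref{round} gives $G_0\subseteq U\setminus Q$ with $-2g\le v(G_0)\le0$ and $e(G_0)\ge\Delta/4-|e|(Q)$.

Add the sets $Q_j$ making up $Q$ to $G_0$ one at a time, stopping as soon as the $v$-value is nonnegative. This happens because $v(Q)\ge2g$. The resulting set $G$ satisfies $0\le v(G)\le\eta$ and
\[
e(G)\ge\Delta/4-2|e|(Q)\ge\Delta/8.
\]
By \eqref{squeeze}, $\Delta\le8\eta$.
\end{proof}

We now compare two events whose sizes are nearly in the ratio of two small integers. We construct a common subset to which Lemma~\ref{vernier} applies in both events.

\begin{lemma}[Rational Ratios]\label{ratio}
Fix $L\ge1$, and let $\eps$ be sufficiently small in terms of $L$. Let $k,l\le\eps^{-1/3}$ be positive integers. Suppose that $U$ and $V$ have size at least $1/5$, and that
\[
\mu(U\cap V)\ge\tfrac34\max\{\mu(U),\mu(V)\},\qquad
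\bigl|\mu(V)-\tfrac lk\,\mu(U)\bigr|\le L\eps.
\]
Then for every $R\subseteq U\cap V$ of size at most $1/50$, there is a number $\lambda$ with
\[
\|P_U-\lambda P_V\|_R\ll_Lk^2\eps^2\qquad\text{and}\qquad
\lambda=\frac{\mu(V)}{\mu(U)}\,\bigl(1+O(\eps)\bigr).
\]
The constant in the second estimate does not depend on $L$.
\end{lemma}

\begin{proof}
The ratio $\mu(V)/\mu(U)$ lies in $[3/4,4/3]$, so $l\asymp k$ and $l<2k$. Let $\Lambda\ge4L$ be a large constant, chosen below.

Apply Lemma~\ref{blocks} in $(U\cap V)\setminus R$ with $q=2\max\{k,l\}$. We obtain $n\asymp1/(k\eps)$ blocks. Mark $l$ grains in each block. Choose $S\subseteq U\cap V$ that contains $R$ and the marked grains, is disjoint from the unmarked grains, and satisfies
\[
\bigl|\mu(S)-\bigl(\tfrac12\mu(V)-\Lambda k\eps\bigr)\bigr|\le\eps.
\]
This is possible because $\Lambda k\eps\le\Lambda\eps^{2/3}$ is small, the part that must be included has size at most $1/25$, and the part that may be included has size at least $\frac34\mu(V)-\frac1{50}\ge\frac12\mu(V)$.

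Put $T=U\setminus S$, $s=\mu(S)/\mu(U)$ and $\theta=l/(2k)-s$. Then $s\in[1/3,7/10]$ and $\theta\asymp\Lambda k\eps$. By Lemma~\ref{linear}, the signed measure $v=P_S-P_T$ satisfies $|v(x)|\le g$ for all $x$, where $g$ is an absolute multiple of $\eps$.

Let $Q_j$ consist of the $l$ marked grains of block $j$ and $2k-l$ of its unmarked grains. Then $\mu(Q_j)\asymp k\eps$ and $|\mu(Q_j\cap S)-\frac l{2k}\mu(Q_j)|\le ld_j$. Therefore
\[
\mu_S(Q_j)-\mu_T(Q_j)=\frac{\mu(Q_j\cap S)-s\mu(Q_j)}{s(1-s)\mu(U)}=a_j+O(kd_j),
\]
where
\[
a_j=\frac{\theta\,\mu(Q_j)}{s(1-s)\mu(U)}\asymp\Lambda k^2\eps^2.
\]
By Lemmas~\ref{blocks} and~\ref{linear},
\[
\sum_j|v(Q_j)-a_j|\ll k\sum_jd_j+\delta(S)+\delta(T)\ll k\eps.
\]
So the number of $j$ with $|v(Q_j)-a_j|>a_j/2$ is $O(1/(\Lambda k\eps))=O(n/\Lambda)$. For large $\Lambda$, at least $n/2$ indices remain. They satisfy $v(Q_j)\asymp\Lambda k^2\eps^2$, and the sum of these values is $\gg\Lambda k\eps$. Fix $\Lambda$, depending only on $L$, so that this sum is at least $192g$.

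For small $\eps$, Lemma~\ref{vernier} applies with $\eta\asymp\Lambda k^2\eps^2$, since $k^2\eps^2\le\eps^{4/3}$ ensures $\eta\le g$. It gives
\[
\|P_U-P_U(S)P_S\|_S\ll_Lk^2\eps^2.
\]
Repeat the argument with $V$ in place of $U$, taking $l$ unmarked grains in each $Q_j$. Now $\theta=\frac12-\mu(S)/\mu(V)\asymp\Lambda k\eps$, and we obtain
\[
\|P_V-P_V(S)P_S\|_S\ll_Lk^2\eps^2.
\]
Take $\lambda=P_U(S)/P_V(S)$. The estimate for $\lambda$ follows from Lemma~\ref{linear}. The estimate for $P_U-\lambda P_V$ then follows from the last two displays, since $R\subseteq S$.
\end{proof}

\begin{remark}[Chains]\label{chains}
Suppose that $U_0,\dots,U_h$ all contain $R$, where $h\le1/\eps$. Suppose that each consecutive pair satisfies the hypotheses of Lemma~\ref{ratio} with $k\le M$, and let $\lambda_1,\dots,\lambda_h$ be the resulting factors. Each product $\lambda_1\cdots\lambda_t$ equals $(\mu(U_t)/\mu(U_0))(1+O(t\eps))$, and so is bounded. For $\lambda=\lambda_1\cdots\lambda_h$, the triangle inequality gives
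\[
\|P_{U_0}-\lambda P_{U_h}\|_R\ll_LhM^2\eps^2.
\]
\end{remark}

\section{Proofs of the Theorems}\label{proofs}

\subsection{The Product Rule}

Lemma~\ref{ratio} changes the size of the conditioning event by a simple rational factor. The next lemma shows that few such changes are needed to reach any size in $[1/4,1]$. It uses the classical fact that high-order differences of the logarithm are small.

\begin{lemma}\label{numbers}
There is a number $M\le\exp(O(\sqrt{\log(1/\eps)}))$ with the following property. For each $y\in[0,\log4]$ there are $y_0,\dots,y_h\in[0,\log4]$, with $h\le M$, $y_0=0$ and $y-\eps\le y_h\le y$, such that each difference $y_t-y_{t-1}$ is $\pm\log(1+1/k)$ for an integer $k$ with $10\le k<M$.
\end{lemma}

\begin{proof}
Put $J=\lceil\sqrt{\log(1/\eps)}\,\rceil$, $x=\lceil Je^J\rceil$ and $M=4x2^J$. For $1\le j\le J$, let
\[
b_j=\sum_{i=0}^{j-1}(-1)^i\binom{j-1}{i}\log\Bigl(1+\frac1{x+i}\Bigr)
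=(j-1)!\int_{[0,1]^j}\frac{dt_1\cdots dt_j}{(x+t_1+\dots+t_j)^j}.
\]
The identity follows by taking repeated differences of $\log(1+1/x)=\int_0^1dt/(x+t)$. Since $x\ge J^2$, we have $(1+j/x)^j\le e$, and hence
\[
e^{-1}(j-1)!\,x^{-j}\le b_j\le(j-1)!\,x^{-j}.
\]
It follows that $\log4\le4xb_1$, that $b_j\le4xb_{j+1}$ for $j<J$, and that $b_J\le(J/x)^J\le e^{-J^2}\le\eps$.

Greedy subtraction of $b_1,\dots,b_J$ now gives integers $0\le n_j\le4x$ such that $y'=\sum_jn_jb_j$ lies in $[y-\eps,y]$. Expanding the $b_j$ writes $y'$ as a sum of at most $M$ terms of the required form, each of absolute value at most $1/10$.

It remains to order the terms. While terms of both signs remain, use a positive term if the current sum is below $1/10$, and a negative term otherwise. During this phase the sum stays in $[0,1/5]$. Afterwards it moves monotonically to $y'\in[0,\log4]$. Let the $y_t$ be these partial sums.
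\end{proof}

\begin{lemma}[Large Events]\label{large}
In the finite setting, if $\mu(Y)\ge1/4$, then $\delta(Y)\ll M^3\eps^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{numbers} to $y=-\log\mu(Y)$. Fix $R\subseteq Y$ of size at most $1/50$. List the states of $R$ first, then the rest of $Y$, and then the rest of $W$. Put $U_0=W$ and $U_{h+1}=Y$. For $1\le t\le h$, let $U_t$ be an initial segment of the list with size in $[e^{-y_t},e^{-y_t}+\eps]$.

These sets all contain $R$ and have size at least $1/4$, and any two of them are nested. Also $M\le\eps^{-1/3}$ for small $\eps$. Thus each consecutive pair satisfies the hypotheses of Lemma~\ref{ratio} with $L=2$ and $k,l\le M$. For the last pair we take $k=l=1$. By Remark~\ref{chains}, there is $\lambda_R$ with
\[
\|\mu-\lambda_RP_Y\|_R\ll M^3\eps^2.
\]
Cut $Y$ into $200$ parts of size at most $1/100$. Lemma~\ref{patch} gives $\|\mu-\mu(Y)P_Y\|_Y\ll M^3\eps^2$. Divide by $\mu(Y)$.
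\end{proof}

To treat a small event, we adjoin a large one and use a second vernier inside the large event.

\begin{lemma}[Small Events]\label{small}
In the finite setting, suppose that $\eta\ge\eps^2$ and that $\delta(U)\le\eta$ whenever $\mu(U)\ge1/4$. Then $\mu(Y)\delta(Y)\ll\eta$ whenever $0<\mu(Y)<1/4$.
\end{lemma}

\begin{proof}
Write $m=\mu(Y)$, $\delta=\delta(Y)$ and $\rho=400\eps/m$. By Lemma~\ref{linear}, $\delta\le102\eps\le\rho$. If $\rho>1/100$, then $m\ll\eps$ and so $m\delta\ll\eps^2$. Assume from now on that $\rho\le1/100$.

Let $H=\{x\in Y\mid P_Y(x)>\mu_Y(x)\}$. Choose a constant $a\in[0,3/4]$ so that $f=\frac14\mathbf 1_H+a$ has $\mu_Y(f)=\frac12+2\rho$. Apply Lemma~\ref{round} on $Y$ with $v=\mu_Y$, $e=P_Y-\mu_Y$ and $g=\rho$. We obtain $X\subseteq Y$ such that $\alpha=\mu_Y(X)$ satisfies
\[
\tfrac12+\rho\le\alpha\le\tfrac12+3\rho\qquad\text{and}\qquad P_Y(X)\ge\alpha+\delta/4.
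\]
Put $t=\alpha+\delta/8$, so that $\rho\le t-\frac12\le4\rho$. We claim that there are sets $F\subseteq T\subseteq W\setminus Y$ with
\begin{equation}\label{tuned}
\mu(T)\ge1/4\qquad\text{and}\qquad0\le\mu_T(F)-t\ll\rho\eps.
\end{equation}

Apply Lemma~\ref{blocks} in $W\setminus Y$ with $q=2$, obtaining $n\ge1/(400\eps)$ blocks. At least $n/2$ of them have $d_j\le2\eps/n$; call these good. Start with $T$ equal to $W\setminus Y$ with all blocks removed, and choose $F\subseteq T$ with $0\le\mu(F)-t\mu(T)\le\eps$. Add the good blocks to $T$ one at a time, each time adding the lighter grain to $F$. Each step decreases $\mu(F)-t\mu(T)$ by
\[
d_j/2+(t-\tfrac12)\,\mu(\text{block }j),
\]
which lies between $2\rho\eps$ and $O(\rho\eps)$. The total decrease is at least $n\rho\eps\ge\eps$. So at some stage $0\le\mu(F)-t\mu(T)\ll\rho\eps$, which proves \eqref{tuned}.

Write $\beta=\mu_T(F)$. If $\beta>\alpha+\delta/4$, then \eqref{tuned} gives $\delta\ll\rho\eps$, and so $m\delta\ll\eps^2$. Otherwise, put $G=X\cup F$ and $U=Y\cup T$. We have $P_Y(G)\ge\beta$ and $P_T(G)\ge\beta-\eta$. By \textbf{A4},
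\[
\beta-\eta\le P_U(G)\le\mu_U(G)+\eta=\beta-\frac m{\mu(U)}(\beta-\alpha)+\eta\le\beta-\frac{m\delta}8+\eta.
\]
Hence $m\delta\le16\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-product}]
Take a partition of $Z$ that witnesses fineness, and refine it by $X$ and $Y$. This puts us in the finite setting with $\mu=P_Z$. If $\mu(Y)=0$, the error is zero. Otherwise it is at most $\mu(Y)\delta(Y)$. By Lemmas~\ref{large} and~\ref{small}, this is $O(M^3\eps^2)$, and the bound on $M$ in Lemma~\ref{numbers} completes the proof.
\end{proof}

\subsection{Comparability and Agreement}

For comparability, inequality \eqref{regular} reduces the problem to events of nearly equal size. A chain of bounded length then suffices, and the factor $M^3$ disappears.

\begin{proof}[Proof of Theorem~\ref{thm-compare}]
Pass to the finite partition of $A\cup B$ generated by $A$, $B$, $E_1$, $E_2$ and the two partitions that witness fineness. Thus $W=A\cup B$ is finite. Put $\mu=P_W$ and $C=A\cap B$.

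We first check that $\mu$ is $9\eps$-fine. Cut $A$ into $S$ and $T$ with $P_A(S),P_A(T)\in[1/3,2/3]$. Lemma~\ref{linear}, applied with $A$ as the state space, gives $P_S(x)\le3\eps+6\eps$ for all $x$. The set $W\setminus S$ contains $T$ and so belongs to $\F'$. By \eqref{regular}, $\mu(x)\le9\eps$ for $x\in S$. The same argument applies to $T$, and to $B$ in place of $A$. After replacing $\eps$ by $9\eps$, we are in the finite setting.

It suffices to show that one of $P_A,P_B$ is at least the other minus $O(\eps^2)$ on all subsets of $C$. This statement is symmetric, so assume $\mu(A)\le\mu(B)$. Then $\mu(B)\ge1/2$. We may also assume $P_B(C)>0$, since otherwise $P_A\ge P_B$ on subsets of $C$.

Let $L$ be a large absolute constant. If $\mu(B)-\mu(A)\le(L+1)\eps$, put $A'=A$. Otherwise, choose $A'\supseteq A$ with
\[
L\eps\le\mu(B)-\mu(A')\le(L+1)\eps.
\]
Cut each of $A'\setminus B$ and $B\setminus A'$ into ten parts, with sizes within $\eps$ of a tenth of the whole. Exchange the parts one at a time to obtain sets $A'=U_0,U_1,\dots,U_{10}=B$, all containing $C$. Each has size $\mu(B)+O(L\eps)$, and each exchanged part has size at most $1/20+O(L\eps)$. So consecutive pairs satisfy the hypotheses of Lemma~\ref{ratio}, with $k=l=1$ and with $L+5$ in place of $L$. By Remark~\ref{chains}, for each $R\subseteq C$ of size at most $1/50$ there is $\lambda_R$ with
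\begin{equation}\label{local}
\|P_{A'}-\lambda_RP_B\|_R\ll_L\eps^2,\qquad\lambda_R=\frac{\mu(B)}{\mu(A')}\,\bigl(1+O(\eps)\bigr).
\end{equation}
Cut $C$ into $200$ parts of size at most $1/100$.

Suppose that $A'\ne A$. Then $\mu(B)/\mu(A')\ge1+L\eps$. The last constant in \eqref{local} does not depend on $L$, so we can fix $L$ to ensure $\lambda_R\ge1$. Also $\mu(A'\setminus A)>0$, so \eqref{regular} applies. For $X\subseteq R$ we get
\[
P_A(X)\ge P_{A'}(X)\ge P_B(X)-O(\eps^2).
\]
Summing over the $200$ parts extends this to all $X\subseteq C$.

Suppose that $A'=A$. Then \eqref{local} and Lemma~\ref{patch} give a single $\lambda$ with $\|P_A-\lambda P_B\|_C\ll\eps^2$. If $\lambda\ge1$, then $P_A\ge P_B-O(\eps^2)$ on subsets of $C$. If $\lambda\le1$, then $P_B\ge P_A-O(\eps^2)$ on subsets of $C$.
\end{proof}

The passage from common $p$-belief to a pair of overlapping events follows \cite{MS,Neeman,PY}.

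\begin{proof}[Proof of Theorem~\ref{thm-agree}]
Let $Z$ be a nonempty event that witnesses $CB^p(X)\ne\emptyset$. Put $A=B_i^p(Z)$, $B=B_j^p(Z)$ and $C=A\cap B$, so that $Z\subseteq C$. The event $A$ is a nonempty union of cells of $\Pi_i$, and hence belongs to $\F'$.

Each cell in $A$ gives $Z$ plausibility at least $p>0$, so it meets $Z$. As $Z\subseteq B_i^p(X)$, the cell gives $X$ plausibility at least $p$, so it meets $X$. Therefore it gives $E$ plausibility $r_i$. By \textbf{A4}, $P_A(E)=r_i$ and $P_A(C)\ge p$. Applying \textbf{A4} to each event of the partition in Definition~\ref{fine} shows that $P_A$ is $\eps$-fine. The corresponding statements hold for $B$ and $r_j$.

By Theorem~\ref{thm-compare}, after exchanging $i$ and $j$ if necessary, we have $P_A\ge P_B-K\eps^2$ on all events contained in $C$. For every event $G$, it follows that
\[
P_A(G)\ge P_B(G\cap C)-K\eps^2\ge P_B(G)-(1-p)-K\eps^2.
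\]
Apply this to $E$ and to its complement.
\end{proof}

\section{Conclusion and Applications}\label{conclusion}

In acceptable real additive structures with small atoms, the two sets of extra assumptions used in \cite{PY} hold approximately without being assumed. In both cases the optimal exponent of the error is $2$.

If $P_Z$ is $\eps$-fine for every $\eps>0$, then Theorem~\ref{thm-product} gives the exact product rule inside $Z$, as one would expect from Mongin's theorem \cite{Mongin}. Theorems~\ref{thm-product} and~\ref{thm-compare} also apply to acceptable additive structures with values in $[0,1]^I$, ordered and added coordinatewise, which are used to represent sets of probabilities. Each coordinate is an acceptable real additive structure: to verify \textbf{A4}, use the bounds $0$ and $1$ in the other coordinates. So both theorems hold in every coordinate that satisfies their fineness hypotheses, even when \textbf{CP7} fails.

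We have not optimized the constants, and we make no claim about other value sets. We also do not know whether the factor $\exp(K\sqrt{\log(1/\eps)})$ in Theorem~\ref{thm-product} can be replaced by a constant. It enters the proof only through Lemma~\ref{numbers}.

\appendix

\section{Sharpness of the Exponent}\label{sharpness}

Both parts of Proposition~\ref{prop-sharp} come from one family of structures.

\begin{example}\label{example}
Let $1\le k<m$ be integers, and put $N=2m-k$. Let $W=\{1,\dots,N\}\cup\{z\}$, $\F=\wp(W)$ and $\F'=\F\setminus\{\emptyset\}$. Choose $m$-element sets $S_1,S_2$ with union $\{1,\dots,N\}$, so that $|S_1\cap S_2|=k$. For nonempty $U$, obtain $P_U$ by normalizing the following weights on $U$. Each state other than $z$ has weight $1$. The state $z$, if present, has weight
\[
\omega(U)=\begin{cases}0&\text{if }S_2\subseteq U,\\ 1/N&\text{otherwise.}\end{cases}
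\]

Condition \textbf{Add} and acceptability are clear. By induction, it suffices to check \textbf{A4} for two disjoint sets. If neither contains $z$, all three measures are uniform and \textbf{A4} holds. So let the sets be $S\cup\{z\}$ and $T$, where $S,T\subseteq\{1,\dots,N\}$, $|S|=a$ and $|T|=b\ge1$. After taking a complement, we may assume that the event $G$ omits $z$.

Put $i=|G\cap S|$, $j=|G\cap T|$, $\omega=\omega(S\cup\{z\})$ and $\omega'=\omega(S\cup T\cup\{z\})$. Then $0\le\omega'\le\omega\le1/N$. We must show that $\gamma$ lies between $\alpha$ and $\beta$, where
\[
\alpha=\frac i{a+\omega},\qquad\beta=\frac jb,\qquad\gamma=\frac{i+j}{a+b+\omega'}.
\]
\begin{itemize}
\item If $a=0$, then $\omega=1/N$ and $0=\alpha\le\gamma\le\beta$.
\item If $a\ge1$ and $ib\le ja$, then
\[
\frac ia\le\frac{i+j}{a+b}\le\frac jb\qquad\text{and}\qquad\frac a{a+\omega}\le\frac{a+b}{a+b+\omega'}\le1.
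\]
Multiplying gives $\alpha\le\gamma\le\beta$.
\item If $ib>ja$, then $ib-ja\ge1\ge(i+j)\omega\ge j\omega'$. The inequality $ib-ja\ge j\omega'$ gives $\beta\le\gamma$, and the inequality $ib-ja\ge(i+j)\omega$ gives $\gamma\le\alpha$.
\end{itemize}
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
In Example~\ref{example}, put $A=S_1\cup\{z\}$ and $B=S_2\cup\{z\}$.

For part 1, take $N=\lceil1/\eps\rceil$, $m=N-1$ and $k=N-2$. Then $P_W$ is $\eps$-fine and $P_W(z)=0$. Since $N\le4/(3\eps)$, the error for $\{z\}\subseteq A\subseteq W$ is
\[
P_A(z)P_W(A)=\frac m{N(Nm+1)}\ge\frac1{2N^2}\ge\frac{\eps^2}4.
\]

For part 2, write $p=k_0/m_0$ with positive integers $k_0<m_0$. Take $(k,m)=(tk_0,tm_0)$, where $t=\lceil1/\eps\rceil$. Let $\Pi_1=\{A,W\setminus A\}$ and $\Pi_2=\{B,W\setminus B\}$. No posterior gives a state more than $1/(m-k)\le\eps$. The event $C=A\cap B$ satisfies $P_A(C)\ge p$ and $P_B(C)=p$. So every event containing $C$ is common $p$-belief at each state of $C$. At those states, the posteriors of $E=W\setminus S_2$ are $r_2=0$ and
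\[
r_1=1-\frac k{m+1/N}=1-p+\frac p{Nm+1}\ge1-p+\frac p{8m_0^2}\,\eps^2.
\]
The last step uses $Nm+1\le2m^2$ and $m\le2m_0/\eps$.
\end{proof}

\begin{remark}\label{single}
Suppose that $a=b$ in the verification of Example~\ref{example}. Then $ib>ja$ implies $ib-ja\ge a$, so the inequalities remain valid with $\omega=1/2$ and $\omega'=0$. Thus \textbf{A4} for a single pair of sets, imposed on all events $G$, permits an error of order $1/a$ in the product rule, which is the order of the largest atom. This is why Lemma~\ref{ratio} uses splits that are slightly off a simple ratio.
\end{remark}

\end{document}
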